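\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{The Cost of Undoing the Variety Loss:\\ Optimal Sampling from Powers of an Unknown Density}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generative trajectory predictors are often trained with the variety or Minimum over N (MoN) loss. For large $N$ this loss favours a fractional power of the ground truth probability density function (PDF). To recover the ground truth, one must raise the learned PDF $q$ to a power $\alpha$, although $q$ is accessible only through samples. We determine the cost of this operation. For $s$-H\"older PDFs on $\R^d$ that are bounded below on the region of interest, we find, up to constant factors, the smallest total variation error attainable with $n$ draws on average. The result covers every dimension, every smoothness and every real exponent. For $1<\alpha\le2$, the range relevant to MoN, the error is $n^{-2s/d}$ if $s\le2$ and $n^{-((d+4)s+2d)/(d(d+2))}$ if $s>2$. For all $\alpha>1$ the rate depends on $\alpha$ only through $\lceil\alpha\rceil$. Approximate recovery is therefore polynomially cheaper than estimating the PDF. Exact recovery is also possible, but its running time has optimal tail exponent $s/(2s+d)$, so its worst-case mean is infinite.
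\end{abstract}

\section{Introduction}
A vehicle that plans its motion among people needs a distribution over their possible futures. Many predictors represent this distribution by a generator, which produces trajectories but gives no likelihoods. To encourage diversity, such generators are often trained with the MoN loss \cite{fan,gupta}, which penalizes only the best of $N$ predictions.

Thiede and Brahma \cite{tb} observed that this loss dilates the distribution: in one dimension and for large $N$, it favours the square root of the true PDF. They proposed to cancel the effect by waiting until two generated samples almost coincide, which approximately squares the PDF. They also noted that the wait grows quickly with the dimension. This leaves open whether a different procedure could do much better, how to treat the non-integer powers needed in higher dimensions, and whether the ground truth can be recovered exactly.

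We answer these questions for procedures that access the generator by sampling. Section~\ref{sec:problem} gives the optimal error for every real power, with matching upper and lower bounds. Section~\ref{sec:exact} treats exact recovery. In Section~\ref{sec:alg} we construct an optimal sampler, and in Section~\ref{sec:app} we specialize the results to MoN. All proofs are in the supplementary material.

\section{Related work}
The MoN loss is the distortion of a random quantizer \cite{zador,gl,cohort}. Let $P_T$ be the ground truth on $\R^d$, let $q$ be the model, and measure errors by $|x-y|^r$. Under regularity conditions, $N^{r/d}$ times the loss tends to a multiple of $\int P_T\,q^{-r/d}$. This is minimized by $q\propto P_T^{d/(d+r)}$, so that
\begin{equation}\label{eq:mon}
P_T\propto q^{\alpha},\qquad \alpha=1+r/d .
\end{equation}
The square root of \cite{tb} is the case $r=d=1$. This classical fact motivates our problem and is not used in the proofs.

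Sampling from a power of a black-box distribution has recently been studied on discrete spaces. Shao et al.\ \cite{calm} give an exact method for language models. The sampler of \cite{power} is exact for integer powers $k$ and has the optimal expected cost, of order $1/\|q\|_k$. Applied to bins, it gives our upper bound for integer $\alpha\ge2$ and $s\le1$. For PDFs, we know of no earlier lower bound, and of no optimal sampler for non-integer powers or for higher smoothness. Sample amplification \cite{amp} is another setting in which sampling is easier than learning.

Our samplers use Bernoulli factories \cite{ko,np,huber}, and the exact one also uses randomized telescoping \cite{rg}. Our lower bounds use the integration by parts behind the fingerprinting lemma and the score attack of differential privacy \cite{bsu,cwz}. First and second order responses to bump perturbations also appear in \cite{copy}, for generators under novelty and privacy constraints.

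\section{The compensation problem}\label{sec:problem}
Let $W=[0,1]^d$ be the region in which samples are wanted. For $s>0$ put $j=\lceil s\rceil-1$. The H\"older norm $\|f\|_s$ is the largest supremum norm of a partial derivative of $f$ of order at most $j$, plus the largest $(s-j)$-H\"older constant of a partial derivative of order $j$.

\begin{definition}
Compensated PDF: Given $b,B>0$, let $\Q$ be the set of PDFs $q$ on $\R^d$ with $\|q\|_s\le B$ and $q\ge b$ on $W$. We assume that some $q_0\in\Q$ satisfies both inequalities strictly. For $\alpha\in\R$, the compensated PDF is
\[
p_q=\frac{q^\alpha\,\mathbf 1_W}{\int_W q^\alpha}.
\]
\end{definition}

If \eqref{eq:mon} holds, then $p_q$ is the ground truth conditioned on $W$.

\begin{definition}
Compensation error: A sampler reads independent draws $X_1,X_2,\dots$ from $q$, may use independent randomness, stops after $\tau$ draws, and returns a point $Y\in\R^d$. It knows $d,s,\alpha,b,B$ but not $q$. We define
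\[
\mathcal E(n)=\inf\ \sup_{q\in\Q}\ \mathrm{TV}\big(\mathrm{Law}_q(Y),\,p_q\big),
\]
where the infimum is over all samplers with $\sup_{q\in\Q}\E_q\tau\le n$.
\end{definition}

The output need not be one of the draws, and computation and memory are unrestricted. The exponents $0$ and $1$ are trivial. Throughout, $c$, $C$ and the constants in $O(\cdot)$ depend only on $d,s,\alpha,b,B,q_0$ and may change from line to line.

\begin{theorem}\label{thm:main}
Let $d\ge1$, $s>0$ and $\alpha\in\R\setminus\{0,1\}$. For $\alpha>1$ put $m=\lceil\alpha\rceil$ and $\lambda=\frac{m}{(m-1)d}$. Then $c\,n^{-\gamma}\le\mathcal E(n)\le C\,n^{-\gamma}$ for all $n\ge1$, where
\[
\gamma=\begin{cases}
s/d, & \alpha<0,\\
2s/d, & 0<\alpha<1,\\
\lambda s, & \alpha>1,\ s\le2,\\[2pt]
2\lambda+(s-2)\dfrac{1+2\lambda}{d+2}, & \alpha>1,\ s>2.
\end{cases}
\]
The lower bound remains true, with a smaller constant, on any $\|\cdot\|_s$-neighbourhood of $q_0$. Under the hard limit $\tau\le n$, error $O((n^{-1}\log n)^{\gamma})$ is attainable for $n\ge2$.
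\end{theorem}

In every case $\gamma$ exceeds the exponent $s/(2s+d)$ of density estimation \cite{tsy}.

The rates for $\alpha>1$ have the following intuition. If $q$ is raised by one percent on a tiny cube, the probability of an output in that cube must rise by $\alpha$ percent. Each draw that falls in the cube contributes one percent. So on average $\alpha$ draws must lie next to the output, and a constant fraction of the outputs must sit at a cluster of $m$ draws. The tightest such cluster among $n$ draws has diameter about $h=n^{-\lambda}$. For $s\le2$, blurring at this scale gives error $h^s$.

For $s>2$ one would normally use a kernel with negative values to cancel the second moment $h^2$ of the cluster. A sampler can realize negative weights only by preferring outputs near which draws are missing. Within distance $\ell$, at most about $n\ell^d$ draws can be missing on average. Cancellation therefore needs $n\ell^{d+2}\gtrsim h^2$, and it leaves the error $h^2\ell^{s-2}$. This is the last line of the theorem.

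For the squaring operation of \cite{tb}, the PDF may vanish and no conditioning is needed:

\begin{proposition}\label{prop}
Let $\alpha\ge2$ be an integer and $s\le2$. Then Theorem~\ref{thm:main} also holds for the class of all PDFs supported in $W$ with $\|q\|_s\le B$, provided that some member $q_0$ has $\|q_0\|_s<B$.
\end{proposition}

\section{Exact compensation}\label{sec:exact}
For smooth PDFs, $\mathcal E(n)$ decays like a high power of $n$. One might hope to remove the remaining error by an occasional longer run, at finite expected cost. For $\alpha>1$ this fails at every smoothness.

\begin{theorem}\label{thm:exact}
Let $\beta=s/(2s+d)$. For every $\alpha\in\R$ there is a sampler with $Y\sim p_q$ for all $q\in\Q$ and
\[
\sup_{q\in\Q}\Pr\nolimits_q(\tau>n)\le Cn^{-\beta}.
\]
If $\alpha>1$, no exact sampler satisfies such a bound with an exponent larger than $\beta$. In particular, every exact sampler then has $\sup_{q\in\Q}\E_q\tau=\infty$.
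\end{theorem}

\section{Recovering the ground truth at the optimal rate}\label{sec:alg}
\subsection{Coins from samples}
We say that a procedure has \emph{cost $O(n)$} if, for all $t\ge0$, it uses more than $tn$ draws with probability at most $Ce^{-ct}$.

\begin{definition}
Simulable quantity: A number $U=U(n,q,y)$ is simulable if some procedure of cost $O(n)$, given $n$ and $y\in W$, returns a random variable with mean $U$ and absolute value at most $C$. The constants must be uniform in $n$, $q$ and $y$.
\end{definition}

\begin{lemma}\label{lem:coins}
\begin{enumerate}
\item[(a)] Linear combinations and products of a fixed number of simulable quantities are simulable.
\item[(b)] If $U\ge c>0$ is simulable, then so are $\log U$ and every fixed real power of $U$. Moreover, a coin with heads probability $c'U$ can be tossed at cost $O(n)$, for a known constant $c'>0$.
\item[(c)] If $\kappa$ is a known function with $\|\kappa\|_{L^\infty}\le Cn$ and $\|\kappa\|_{L^1}\le C$, then $\int\kappa q$ is simulable.
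\end{enumerate}
\end{lemma}

\subsection{Sample from integer powers}
Let $\alpha>1$. We use three length scales,
\[
h=n^{-\lambda},\qquad \ell=(h^2/n)^{1/(d+2)},\qquad H=n^{-1/d}.
\]
Since $1/d<\lambda\le2/d$ and $\ell^{d+2}=h^2H^d$, we have $H^2\le h\le\ell\le H$. Let $G_h$ be the uniform PDF on $[-h/2,h/2)^d$, and put $u=G_h*q$.

\begin{lemma}\label{lem:collision}
For each integer $1\le k\le m$ there is a trial of cost $O(n)$ that either fails or returns a point of $W$. The returned point has sub-probability density exactly $c_ku^k$, where $c_k>0$ is a known constant independent of $n$ and $q$.
\end{lemma}

The trial looks for $k$ draws in one bin of a randomly shifted grid. It then tosses a coin that removes the effect of competition between bins.

\subsection{Sample from real powers}
Fix a smooth, compactly supported function $K$ with $\int K=1$ whose moments of orders $1,\dots,\lceil s\rceil-1$ vanish. Write $K_t=t^{-d}K(\cdot/t)$, and put
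\[
A=K_H*u,\qquad \Delta=u-q,\qquad \pi_{m-1}=m-\alpha,\qquad \pi_m=\alpha-m+1.
\]
The weights $\pi_k$ sum to one and have mean $\alpha$. Hence $\sum_k\pi_kA^{\alpha-k}u^k$ agrees with $u^\alpha$ up to second order in $A-u$. To pass from $u$ to $q$ we use a correction factor $R$. It equals $1$ if $s\le2$, and for $s>2$ it is
\begin{equation}\label{eq:R}
R=1-\frac{K_\ell*\Delta}{A}+\frac{(K_H*\Delta)\,(K_\ell*u-A)}{A^2}.
\end{equation}
We will show that $A$ and $R$ are simulable and, for large $n$, bounded below on $W$. Lemma~\ref{lem:coins} then provides coins with heads probability $c'_kA(y)^{\alpha-k}R(y)^\alpha$.

\medskip
\noindent\textbf{Algorithm 1.} Repeat the following round, always with fresh draws, until a point is returned.
\begin{enumerate}
\item Choose $k$ with probability proportional to $\pi_k/(c_kc'_k)$.
\item Run the trial for the power $k$. If it fails, end the round. Otherwise call its output $y$.
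\item Return $y$ with probability $c'_kA(y)^{\alpha-k}R(y)^\alpha$.
\end{enumerate}

For $\alpha<1$ we use the same algorithm with $H=n^{-1/d}$, $u=q$ and $R=1$. The trial for $k=0$ returns a uniform point of $W$. The trial for $k=1$ returns one draw and fails if it lies outside $W$. The weights are $(\pi_0,\pi_1)=(1-\alpha,\alpha)$ for $0<\alpha<1$, and $(1,0)$ for $\alpha<0$.

\section{Application to trajectory prediction}\label{sec:app}
Suppose that a generator $q\in\Q$ has reached the large-$N$ optimum \eqref{eq:mon}, with $0<r\le d$. This includes the usual Euclidean MoN loss in every dimension. Then $m=2$. By Theorem~\ref{thm:main}, the optimal expected number of generator calls for one ground truth sample on $W$, at error $\eps$, is of order
\[
\eps^{-d/(2s)}\quad(s\le2),\qquad\qquad \eps^{-d(d+2)/((d+4)s+2d)}\quad(s>2).
\]
The curse of dimensionality noted in \cite{tb} thus affects every sampler, even though the power $1+r/d$ tends to one as $d$ grows. The same rates govern the training-time correction suggested there, in which the data are transformed before the learner sees them.

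Table~\ref{tab} compares this cost with two alternatives. The first is density estimation, whose cost can be shared between many outputs. The second is the rule of \cite{tb} that draws pairs until their distance is below a threshold $t$. It applies to $\alpha=2$, uses order $t^{-d}$ draws and has error $O(t^{\min(s,2)})$.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$d$ & $s$ & Density estimation & Pair rule & Algorithm 1 (optimal)\\
\hline\hline
2 & 2 & 3 & 1 & $1/2$\\
2 & 4 & $5/2$ & 1 & $2/7$\\
6 & 2 & 5 & 3 & $3/2$\\
6 & 4 & $7/2$ & 3 & $12/13$\\
\hline
\end{tabular}
\caption{Exponent of $1/\eps$ in the number of draws for $1<\alpha\le2$ (pair rule: $\alpha=2$ only). The dimensions correspond to one and three planar positions. The values are theoretical and ignore constants.}
\label{tab}
\end{table}

\section{Conclusion}
We determined the minimax cost of sampling from any real power of a smooth PDF that is available only through draws. This settles, at the level of rates, how well the limiting dilation of the MoN loss can be undone on a region where the PDF is bounded below. Sharpening requires clusters of $\lceil\alpha\rceil$ draws, the rate changes at smoothness two, and exact sharpening has infinite worst-case expected cost. We did not optimize constants. Outside Proposition~\ref{prop}, the rate for PDFs that may vanish remains open.

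\section{Supplementary Material}
A $p$-coin is a coin with heads probability $p$. We use two published results.
\begin{itemize}
\item Nacu and Peres \cite{np}: for $p$ in a fixed compact subinterval of $(0,1/2)$, a $2p$-coin can be simulated from $p$-coins, and the number of tosses has an exponential tail, uniformly in $p$.
\item Huber \cite[Theorem 1]{huber}: given $L>1$ and $\zeta\in(0,1)$, if $Lp\le1-\zeta$, then an $Lp$-coin can be simulated with at most $9.5L/\zeta$ tosses on average.
\end{itemize}
Since $\mathcal E$ is nonincreasing and at most one, it suffices to treat large integers $n$.

\subsection{Proof of Lemma \ref{lem:coins}}
Suppose that a procedure makes a number of calls with an exponential tail, and that each call, given the past, has cost $O(n)$. Then the procedure has cost $O(n)$. Indeed, for a small constant $a>0$, the probability of more than $at$ calls is exponentially small in $t$. By a Chernoff bound, so is the probability that the first $\lfloor at\rfloor$ calls use more than $tn$ draws.

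Part (a) follows by combining independent runs.

For (b), we first show how to shrink the range of an estimator. Suppose that the values of $U$ lie in a fixed compact subinterval of $(v_0,v_1)$. Take a constant $M$ larger than $|v_0|$, $|v_1|$ and the bound on the estimator. Random rounding gives a coin with probability $(U+M)/(2M)$. We transform it by
\begin{equation}\label{eq:range}
\frac{U+M}{2M}\ \to\ \frac{U+M}{v_1+M}\ \to\ \frac{v_1-U}{v_1+M}\ \to\ \frac{v_1-U}{v_1-v_0}\ \to\ \frac{U-v_0}{v_1-v_0}.
\end{equation}
The second and fourth steps exchange heads and tails. The other two multiply by a constant, and their results stay away from one. They can be carried out by thinning followed by a fixed number of Nacu--Peres doublings. We thus obtain a variable in $\{v_0,v_1\}$ with mean $U$. If $U\ge c$, the choice $v_0=0$ gives the coin claimed in (b).

Now let $F$ be the logarithm or a real power. Since $c\le U\le C$, there are constants $0<\rho_0<\rho_1<\rho_2<a$ with $|U-a|\le\rho_0$. The Taylor coefficients $f_j$ of $F$ at $a$ satisfy $|f_j|\le C\rho_2^{-j}$. Use \eqref{eq:range} to generate independent $\xi_i\in\{\pm\rho_1\}$ with mean $U-a$. Choose $J\ge0$ with probabilities $g_j\propto(\rho_1/\rho_2)^j$. Then $f_J\,\xi_1\cdots\xi_J/g_J$ is bounded and has mean $F(U)$.

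For (c), split $\kappa$ into its positive and negative parts, so that we may assume $0\le\kappa\le Cn$. Take a Poisson number of draws with mean $Cn$, and mark each $X_i$ with probability $\kappa(X_i)/(Cn)$. No draw is marked with probability $\exp(-\int\kappa q)$. This probability is simulable and at least $\exp(-B\|\kappa\|_{L^1})$. By (b), its logarithm is simulable.\qed

\subsection{Proof of Lemma \ref{lem:collision}}
Let $\xi$ be uniform on $[0,h)^d$ and put $\Lambda=(\xi+h\mathbb Z^d)\cap W$. The bins are the disjoint cubes $y+[-h/2,h/2)^d$ with $y\in\Lambda$. There are at most $(2/h)^d$ of them.

Put $a=2^{-d-2}/B$, and take a Poisson number of draws with mean $ah^{-d(k-1)/k}\le an$. Given $\xi$, the bin counts are independent Poisson variables with means
\[
\mu(y)=ah^{d/k}u(y).
\]
Call a bin full if it contains exactly $k$ draws. The trial fails unless exactly one bin is full, in which case its centre is the candidate. Given $\xi$, a point $y\in\Lambda$ is the candidate with probability
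\[
\frac{\mu(y)^k}{k!}\,\rho(y),\qquad \rho(y)=e^{-\mu(y)}\prod_{y'\in\Lambda\setminus\{y\}}\Pr(\text{bin $y'$ is not full}).
\]
The number $\rho(y)$ is the probability that, in a fresh batch, bin $y$ is empty and no other bin is full. Since $y$ determines the grid, $\rho(y)$ is simulable. Moreover, $\mu(y)\le1/4$ and $\sum_{y'}\mu(y')^k\le2^d(aB)^k\le1/4$, so $\rho(y)\ge1/2$.

By Lemma~\ref{lem:coins} we can accept the candidate with probability $c'/\rho(y)$. Given $\xi$, each $y\in\Lambda$ is then returned with probability $c'a^kh^du(y)^k/k!$. The random set $\Lambda$ has intensity $h^{-d}$ on $W$. Averaging over $\xi$ proves the lemma with $c_k=c'a^k/k!$. The only property of $q$ that we used is $q\le B$.\qed

\subsection{Proof of Theorem \ref{thm:main}: upper bounds}
Taylor's formula, the vanishing moments of $K$ and the symmetry of $G_h$ give
\begin{align}
|K_t*f-f|&\le Ct^\sigma\|f\|_\sigma &&(0<\sigma\le s),\label{eq:K}\\
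|G_h*f-f|&\le Ch^\sigma\|f\|_\sigma &&(0<\sigma\le2).\label{eq:G}
\end{align}
If $f$ is twice continuously differentiable, we also have
\begin{equation}\label{eq:taylor}
(G_h*f-f)(x)=\int G_h(v)\int_0^1(1-t)\,v^{\top}\nabla^2f(x-tv)\,v\,dt\,dv .
\end{equation}

Let $\alpha>1$ and $\eps=n^{-\gamma}$. Thus $\eps=h^s$ for $s\le2$ and $\eps=h^2\ell^{s-2}$ for $s>2$. In both cases
\[
H^{2s}\le h^s\le\eps .
\]
Since $\|u\|_s\le B$, we have $|A-u|\le CH^s$. For large $n$, both $u$ and $A$ are at least $b/2$ on $W$. The kernel $K_H*G_h$ has supremum $O(n)$ and $L^1$ norm $O(1)$, so $A(y)$ is simulable.

The function $x\mapsto\sum_k\pi_kx^{\alpha-k}$ has value one and derivative zero at $x=1$. Taking $x=A/u$ gives, uniformly on $W$,
\begin{equation}\label{eq:mix}
\sum_k\pi_kA^{\alpha-k}u^k=u^\alpha+O(H^{2s}).
\end{equation}

We claim that $R$ is simulable and that, uniformly on $W$,
\begin{equation}\label{eq:Rclaim}
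R=q/u+O(\eps).
\end{equation}
For $s\le2$ this follows from \eqref{eq:G}. Let $s>2$. Expanding $1/u$ around $A$ gives
\[
\frac qu=1-\frac\Delta u=1-\frac{\Delta}{A}+\frac{\Delta\,(u-A)}{A^2}+O(H^{2s}).
\]
By \eqref{eq:taylor}, $\|\Delta\|_{s-2}\le Ch^2$. Hence \eqref{eq:K} gives $|\Delta-K_\ell*\Delta|\le Ch^2\ell^{s-2}$. Using also $\|\Delta\|_s\le2B$, we get
\begin{align*}
\Delta\,(u-A)-(K_H*\Delta)(K_\ell*u-A)
&=(\Delta-K_H*\Delta)(u-A)+(K_H*\Delta)(u-K_\ell*u)\\
&=O(H^{2s}+h^2\ell^s).
\end{align*}
Comparison with \eqref{eq:R} proves \eqref{eq:Rclaim}.

For simulability, note that $K_t*\Delta=(G_h*K_t-K_t)*q$. By \eqref{eq:taylor}, this kernel has supremum $O(h^2t^{-d-2})$ and $L^1$ norm $O(h^2t^{-2})$. We have $h^2\ell^{-d-2}=H^{-d}=n$ and $(h/H)^2\ell^{-d}\le n$. So Lemma~\ref{lem:coins}(c) applies to each of
\[
K_\ell*\Delta,\qquad (H/h)^2\,K_H*\Delta,\qquad (h/H)^2\,(K_\ell*u-A).
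\]
The product of the last two is the second numerator in \eqref{eq:R}. Parts (a) and (b) of the lemma now show that $R$ is simulable. By \eqref{eq:Rclaim}, $R\ge1/2$ for large $n$.

By Lemma~\ref{lem:collision}, \eqref{eq:mix} and \eqref{eq:Rclaim}, one round of Algorithm~1 returns a point with sub-probability density
\[
c\,R^\alpha\sum_k\pi_kA^{\alpha-k}u^k=c\,\big(q^\alpha+O(\eps)\big)\quad\text{on }W.
\]
Each round therefore succeeds with probability bounded below, so the algorithm has cost $O(n)$. Its output has the normalized density, which is within $O(\eps)$ of $p_q$.

For $0<\alpha<1$ we have $u=q$, and \eqref{eq:mix} gives error $O(H^{2s})$. For $\alpha<0$ the density is proportional to $A^\alpha=q^\alpha+O(H^s)$.

Running the algorithm with $n/C$ in place of $n$ ensures $\E\tau\le n$. For a hard limit, run it with $cn/\log n$ in place of $n$, and return an arbitrary point if it needs more than $n$ draws. If $c$ is small, this happens with probability $O(n^{-\gamma})$.\qed

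\subsection{Proof of Theorem \ref{thm:main}: lower bounds}
Fix a sampler with $\sup_q\E_q\tau\le n$ and worst-case error $\eps$. In this part $h$ and $\ell$ are free small parameters, and $1/\ell$ is an integer.

\paragraph{Perturbations.}
Partition $W$ into cubes $W_z$ of side $\ell$ with centres $z$. Fix a smooth function $0\le\chi\le1$ that equals one on $[-1/2,1/2]^d$ and vanishes outside $[-1,1]^d$. Let $e_0(v),\dots,e_{d+1}(v)$ be the polynomials $1,v_1,\dots,v_d,|v|^2$, and put
\[
\psi_{z,j}(x)=(\chi e_j)\Big(\frac{x-z}{\ell}\Big),\qquad
f_\theta=\delta\sum_{z,j}\theta_{z,j}\psi_{z,j},\qquad
q_\theta\propto q_0e^{f_\theta}.
\]
Here $\theta_{z,j}\in[-1,1]$ and $\delta=c_0\ell^s$.

The supports have bounded overlap, so $\|f_\theta\|_s\le Cc_0$. Since $\|fg\|_s\le C\|f\|_s\|g\|_s$, it follows that $\|q_\theta-q_0\|_s\le Cc_0$. For a small constant $c_0$, all $q_\theta$ therefore lie in $\Q$ and in any prescribed neighbourhood of $q_0$. Their targets are $p_\theta\propto p_{q_0}e^{\alpha f_\theta}$, and $p_{q_0}/2\le p_\theta\le C$.

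Let the $\theta_{z,j}$ be independent and uniform on $[-1,1]$. The symbol $\E$ now includes the average over $\theta$, while $\E_\theta$ keeps $\theta$ fixed. Put $\omega_z=\prod_j(1-\theta_{z,j}^2)$. Let $\omega(y)=\omega_z$ on $W_z$ and $\omega(y)=0$ outside $W$. Then
\begin{equation}\label{eq:omega}
\bar\omega:=\E\int\omega\,p_\theta\ \ge\ \omega_*:=\tfrac12(2/3)^{d+2},\qquad \E\,\omega(Y)\le\bar\omega+\eps .
\end{equation}

\begin{lemma}\label{lem:response}
Let $\Gamma(x,y)=\sum_{z,j}\psi_{z,j}(x)w_{z,j}(y)$, where $|w_{z,j}|\le C$ and $w_{z,j}$ vanishes outside $W_z$. Suppose that $\Gamma(y,y)=\eta$ for all $y\in W$. Then
\begin{equation}\label{eq:centered}
\E\Big[\omega(Y)\sum_{i\le\tau}\Big(\Gamma(X_i,Y)-\int\Gamma(x,Y)q_\theta(x)\,dx\Big)\Big]=\alpha\eta\bar\omega+O(\ell^d+\eps/\delta).
\end{equation}
Consequently,
\begin{equation}\label{eq:response}
\E\Big[\omega(Y)\sum_{i\le\tau}\Gamma(X_i,Y)\Big]=\alpha\eta\bar\omega+O(n\ell^d+\eps/\delta).
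\end{equation}
\end{lemma}

\begin{proof}
Fix $(z,j)$, and abbreviate $w=w_{z,j}$, $\psi=\psi_{z,j}$ and $\partial=\partial/\partial\theta_{z,j}$. For each $t$, the quantity $\E_\theta[w(Y);\tau=t]$ is the integral of a fixed bounded function against $q_\theta^{\otimes t}$. Differentiating it, and likewise the target, gives
\begin{align*}
\partial\,\E_\theta[w(Y);\tau=t]&=\delta\,\E_\theta\Big[w(Y)\sum_{i\le t}\Big(\psi(X_i)-\int\psi q_\theta\Big);\tau=t\Big],\\
\partial\int wp_\theta&=\alpha\delta\int w\,\Big(\psi-\int\psi p_\theta\Big)p_\theta .
\end{align*}
Since $\omega_z$ vanishes at $\theta_{z,j}=\pm1$, we have $\E[\omega_z\,\partial F]=-\E[F\,\partial\omega_z]$ for smooth $F$. Apply this to both formulas. Sum the first over $t$, which is allowed because $\E\tau\le n$. Then subtract the second and sum over $(z,j)$. We have $|\partial\omega_z|\le2$ and, for every $\theta$,
\[
\sum_{z,j}\Big|\E_\theta w_{z,j}(Y)-\int w_{z,j}p_\theta\Big|\le C\eps .
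\]
So the left side of \eqref{eq:centered} equals
\[
\alpha\,\E\int\omega(y)\Big(\Gamma(y,y)-\int\Gamma(x,y)p_\theta(x)\,dx\Big)p_\theta(y)\,dy+O(\eps/\delta).
\]
Both claims follow, because $\int|\Gamma(x,y)|\,dx\le C\ell^d$ and $p_\theta,q_\theta\le C$.
\end{proof}

The next lemma shows that adaptive stopping does not help to find clusters.

\begin{lemma}\label{lem:cluster}
Let $m\ge2$, and let $M$ be the largest number of the draws $X_1,\dots,X_\tau$ in an open ball of radius $h$. For every $\zeta>0$ there is $a>0$, depending only on $\zeta,m,d,B$, such that $h\le an^{-\lambda}$ implies $\E_q(M-m+1)_+\le\zeta$ for all $q\in\Q$.
\end{lemma}

\begin{proof}
Split the infinite sequence of draws into blocks of length $t=Jn$, with $J$ an integer. Let $M_0,M_1,\dots$ be the corresponding maxima within the blocks. We have $(M_0-m+1)_+\le\binom{M_0}{m}$, and this is at most the number of $m$-subsets of the first block with diameter at most $2h$. Therefore
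\[
\E_q(M_0-m+1)_+\le Ct^mh^{d(m-1)}\le CJ^ma^{d(m-1)}=:\nu .
\]
If $\nu\le1$, then $\E_qM_j\le m$ for all $j$. Moreover,
\[
M\le M_0+\sum_{j\ge1}\mathbf 1\{\tau>jt\}M_j .
\]
The event $\{\tau>jt\}$ is independent of $M_j$, and $\sum_{j\ge1}\Pr(\tau>jt)\le\E_q\tau/t\le1/J$. Hence $\E_q(M-m+1)_+\le\nu+m/J$. Choose $J$ large and then $a$ small.
\end{proof}

\paragraph{The case $\alpha>1$.}
Let $h\le\ell$ and $\eta=h^2/\ell^2$. For $y\in W_z$ define
\[
\Gamma(x,y)=\chi\Big(\frac{x-z}{\ell}\Big)\,\frac{h^2-|x-y|^2}{\ell^2},
\]
and put $\Gamma(x,y)=0$ for $y\notin W$. With $v=(x-z)/\ell$ and $v'=(y-z)/\ell$, the kernel equals
\[
\chi(v)\big(\eta-|v'|^2+2v'\cdot v-|v|^2\big).
\]
So it has the form required in Lemma~\ref{lem:response}, with $\Gamma(y,y)=\eta$ on $W$. It also satisfies $\Gamma(x,y)\le\eta\,\mathbf 1\{|x-y|<h\}$.

Take $a$ from Lemma~\ref{lem:cluster} for $\zeta=(\alpha-m+1)\omega_*/2>0$, and assume $h\le an^{-\lambda}$. By \eqref{eq:omega}, the left side of \eqref{eq:response} is at most
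\[
\eta\,\E[\omega(Y)M]\le\eta\big((m-1)(\bar\omega+\eps)+\zeta\big).
\]
We have $(\alpha-m+1)\bar\omega\ge2\zeta$ and $\eta\eps\le\eps/\delta$. Thus \eqref{eq:response} yields
\begin{equation}\label{eq:key}
\zeta\,\frac{h^2}{\ell^2}\le C\Big(n\ell^d+\frac{\eps}{\ell^s}\Big).
\end{equation}

If $s\le2$, let $h=\ell$ be the largest reciprocal of an integer below $an^{-\lambda}$. Then $n\ell^d\to0$, and \eqref{eq:key} gives $\eps\ge cn^{-\lambda s}$.

If $s>2$, let $h=an^{-\lambda}$, and let $\ell$ be the largest reciprocal of an integer below $a'(h^2/n)^{1/(d+2)}$. Since $nh^d\to0$, we have $h\le\ell$ for large $n$. Also $n\ell^d\le(a')^{d+2}h^2/\ell^2$. For a small constant $a'$, inequality \eqref{eq:key} gives $\eps\ge ch^2\ell^{s-2}\ge cn^{-\gamma}$.

\paragraph{The case $\alpha<0$.}
Take $\Gamma(x,y)=\sum_z\psi_{z,0}(x)\mathbf 1_{W_z}(y)$, so that $\Gamma\ge0$ and $\eta=1$. Then \eqref{eq:response} gives $|\alpha|\omega_*\le C(n\ell^d+\eps/\delta)$. Taking $\ell$ to be a small multiple of $n^{-1/d}$ yields $\eps\ge cn^{-s/d}$.

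\paragraph{The case $0<\alpha<1$.}
Here we compare second derivatives. Write $\psi_z=\psi_{z,0}$, let the $\theta_z$ be independent and uniform on $[-1,1]$, and now put
\[
g=1+\delta\sum_z\theta_z\psi_z,\qquad Z=\int q_0g,\qquad q_\theta=q_0g/Z .
\]
For small $c_0$, these PDFs again lie in $\Q$ and close to $q_0$, and $g,Z\in[1/2,3/2]$.

Fix $z$ and write $\partial=\partial/\partial\theta_z$. For the likelihood $L=\prod_{i\le t}q_\theta(X_i)$ define
\[
a_i=\frac{\psi_z(X_i)}{g(X_i)}\in[0,2],\qquad S=\sum_{i\le t}a_i,\qquad \mu=\frac1Z\int q_0\psi_z\in[0,C\ell^d].
\]
Then
\begin{equation}\label{eq:convex}
\frac{\partial^2L}{\delta^2L}=(S-t\mu)^2-\sum_ia_i^2+t\mu^2\ \ge\ -8t\mu .
\end{equation}
To check the inequality, distinguish three cases.
\begin{itemize}
\item If $S\le4$, use $\sum a_i^2\le S^2$ to get the lower bound $-2St\mu\ge-8t\mu$.
\item If $S>4$ and $t\mu\le S/4$, use $\sum a_i^2\le2S$ to get the lower bound $\frac9{16}S^2-2S\ge0$.
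\item If $t\mu>S/4$, the expression is at least $-2S\ge-8t\mu$.
\end{itemize}

Let $\varphi(x)=(1-x^2)^2$. Two integrations by parts give $\E[\varphi''(\theta_z)F]=\E[\varphi(\theta_z)\partial^2F]$ for smooth $F$. Apply this to $F=\Pr_\theta(Y\in W_z,\tau=t)$, use \eqref{eq:convex}, and sum over $t$ and $z$. The result is
\begin{equation}\label{eq:second}
\sum_z\E\big[\varphi''(\theta_z)\Pr\nolimits_\theta(Y\in W_z)\big]\ge-C\delta^2n\ell^d .
\end{equation}

The target probability of $W_z$ is $D_z/D$, where $D_z=\int_{W_z}(q_0g)^\alpha$ and $D=\int_W(q_0g)^\alpha$. Since $\psi_z=1$ on $W_z$,
\[
\partial^2D_z=\alpha(\alpha-1)\delta^2\int_{W_z}q_0^\alpha g^{\alpha-2}\le-c\delta^2\ell^d .
\]
We also have $c\le D\le C$, $D_z=O(\ell^d)$, $|\partial D_z|+|\partial D|=O(\delta\ell^d)$ and $\partial^2D=O(\delta^2\ell^d)$. Hence $\partial^2(D_z/D)\le-c\delta^2\ell^d+C\delta^2\ell^{2d}$. For small $\ell$, it follows that
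\[
\sum_z\E\big[\varphi''(\theta_z)D_z/D\big]\le-c\delta^2 .
\]
This sum differs from the one in \eqref{eq:second} by at most $C\eps$. So $c\delta^2\le C(\delta^2n\ell^d+\eps)$. Taking $\ell$ to be a small multiple of $n^{-1/d}$ yields $\eps\ge cn^{-2s/d}$.\qed

\subsection{Proof of Proposition \ref{prop}}
For the upper bound, repeat the trial of Lemma~\ref{lem:collision} with $k=m=\alpha$ until it succeeds. The trial needs no lower bound on $q$. We have $u^m=q^m+O(h^s)$ by \eqref{eq:G}, and $\int_Wq^m\ge1$ by Jensen's inequality. So the cost is $O(n)$ and the error is $O(h^s)$.

For the lower bound, note that the PDFs $q_\theta\propto q_0e^{f_\theta}$ are still supported in $W$, and that $p_{q_0}/2\le p_\theta\le C$ still holds. The proof for $\alpha>1$ applies unchanged.\qed

\subsection{Proof of Theorem \ref{thm:exact}}
\paragraph{Upper bound.}
For $y\in W$ put $U_0=K_1*q(y)$ and $U_j=(K_{2^{-j}}-K_{2^{-j+1}})*q(y)$ for $j\ge1$. By \eqref{eq:K}, $\sum_jU_j=q(y)$ and $|U_j|\le\delta_j:=C2^{-js}$. Lemma~\ref{lem:coins}(c) gives a uniformly bounded unbiased estimator of $U_j$ with expected cost $O(2^{jd})$.

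Apply \eqref{eq:range} with $(v_0,v_1)=(-2\delta_j,2\delta_j)$, using Huber's factory for the two multiplications. The first has $L\le2$ and $\zeta\ge c\delta_j$. The second has $L=O(1/\delta_j)$ and $\zeta=1/4$. We obtain $\xi_j\in\{\pm2\delta_j\}$ with mean $U_j$, at expected cost $O(2^{j(d+2s)})$.

Choose $J$ with probabilities $g_j\propto\delta_j$. Then $\xi_J/g_J$ is a bounded unbiased estimator of $q(y)$. Its number of draws $\tau'$ satisfies
\[
\E\min(\tau',n)\le C\sum_j2^{-js}\min\big(2^{j(d+2s)},n\big)\le Cn^{1-\beta}.
\]
The construction in Lemma~\ref{lem:coins}(b) turns this estimator into a coin with probability $c'q(y)^\alpha$, with a bounded expected number of calls. Propose uniform points $y\in W$ until this coin shows heads. The output has PDF $p_q$, and the expected total number of calls is bounded.

The function $\min(\cdot,n)$ is subadditive, and each call uses fresh draws. Summing conditional expectations over the calls gives $\E\min(\tau,n)\le Cn^{1-\beta}$. Hence $\Pr(\tau>n)\le Cn^{-\beta}$.

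\paragraph{Lower bound.}
Let $\alpha>1$, and suppose that an exact sampler satisfies $\sup_q\Pr_q(\tau>t)=O(t^{-\beta'})$ with $\beta'>\beta$. We may assume $\beta'<1/2$. Constants may now depend on this sampler.

Let $\ell\to0$ and $n=\lceil\ell^{-2s-d}\rceil$, so that $\delta\asymp n^{-\beta}$. Stop the sampler after $n$ draws, and continue to write $\tau$ for its running time. The stopped sampler has error $\eps=O(n^{-\beta'})=o(\delta)$. For the family $q_\theta\propto q_0e^{f_\theta}$ put
\[
V_{z,t}=\sum_{i\le t}\Big(\psi_{z,0}(X_i)-\int\psi_{z,0}\,q_\theta\Big).
\]
Let $V=V_{z,\tau}$ if $Y\in W_z$, and $V=0$ if $Y\notin W$. Equation \eqref{eq:centered} with $\Gamma(x,y)=\sum_z\psi_{z,0}(x)\mathbf 1_{W_z}(y)$ gives
\begin{equation}\label{eq:need}
\E[\omega(Y)V]=\alpha\bar\omega+o(1).
\end{equation}

Put $t_0=\lceil\ell^{-d/4}\rceil$. If $\tau\le t_0$, then $V$ is at most one plus the number of pairs among the first $t_0$ draws at distance at most $2\sqrt d\,\ell$. The expected number of such pairs is $O(t_0^2\ell^d)=o(1)$. By \eqref{eq:omega}, these runs contribute at most $\bar\omega+o(1)$ to \eqref{eq:need}.

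For longer runs we use Bernstein's inequality. The summands of $V_{z,t}$ are bounded by one and have variance $O(\ell^d)$. There are at most $n^2$ pairs $(z,t)$ with $1\le t\le n$. So with probability at least $1-n^{-2}$, all of them satisfy
\[
V_{z,t}\le C\big(\sqrt{t\ell^d\log n}+\log n\big).
\]
We always have $V\le n$. Moreover, $\E\sqrt\tau=O(n^{1/2-\beta'})$ and $\ell^{d/2}\asymp n^{\beta-1/2}$. The runs with $\tau>t_0$ therefore contribute at most
\[
C\big(n^{\beta-\beta'}\sqrt{\log n}+t_0^{-\beta'}\log n+n^{-1}\big)=o(1).
\]
Thus \eqref{eq:need} gives $\alpha\bar\omega\le\bar\omega+o(1)$. This contradicts $\alpha>1$ and $\bar\omega\ge\omega_*>0$.

Finally, a uniformly bounded mean would give tail exponent $1>\beta$ by Markov's inequality. So every exact sampler has $\sup_q\E_q\tau=\infty$.\qed

\end{document}
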